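# Limits of Minimax Training from Worst-Class and Ranking Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax training alternates between fitting a model to a target prior and moving that prior toward the adversarial one. The linear ascent method of Choi and Seo makes the second step from the identities of the $M$ worst of $K$ classes, without using their error rates. We determine how close to the max-min risk any algorithm can come from such feedback. We assume exact inner minimization, an arbitrary model class, no curvature bound, and an arbitrarily large but fixed number of rounds.

Given the set of the $M$ worst classes, the best approximation factor is within $1$ of $\max\{M,K/(M+1)\}$, and it is at least $\lfloor\sqrt K\rfloor$ for every $M$. Given these classes in order, it is $(1+o(1))(K/(M+1)+\ln M)$ as $K\to\infty$. Given the full ranking, it is within $2$ of $\ln K$, and the best additive gap tends to $1/e$. These lower bounds hold even for infinitely differentiable risks. We also give a counterexample, with exact Bayes classifiers, to the convergence theorem stated for linear ascent. In its place we prove that averaged linear ascent is optimal for its feedback up to a constant factor.

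**Index Terms:** Minimax training, adversarial prior, ordinal feedback, distortion, lower bounds.

## I. Introduction

A classifier trained on imbalanced data can have a small average error and still fail on one class. Minimax training responds by searching for the adversarial prior, under which the best model has the largest risk. Each round trains a model for a target prior, evaluates it class by class, and updates the prior.

The usual update is exponential gradient ascent (EGA), which uses the numerical class-wise errors [2], [3]. Choi and Seo [1] observe that these numbers are hard to estimate from few minority samples, while the worst classes are often easy to recognize. Their linear ascent method therefore uses only the set of the $M$ worst classes. They state that it reaches the max-min risk up to a gap proportional to the step size, with a constant that depends only on $K$ and $M$.

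If this were so, discarding the numerical errors would cost nothing in the limit. We show that it has a large cost, which neither more rounds nor a better update rule can remove. A group of classes can take turns at being the worst and thereby hide a harder class. Our contributions are as follows.

- We find the best approximation factor for three kinds of ordinal feedback over arbitrary model classes (Table I). For the feedback of linear ascent, the answer is determined to within an additive constant, and exactly when $M\ge\sqrt K$.

- For full rankings, we find the exact trade-off between multiplicative and additive loss. For every $b>0$, one can make the max-min risk at most $b$ times the risk of the returned prior plus $e^{-b}$, up to an arbitrarily small error. No smaller additive term works for all $K$.

- The optimal algorithms use exponentially many rounds, so we also analyze two efficient ones. Averaged linear ascent approaches the factor $M+K/M$. A rank-based version of EGA attains $\ln K+3$, up to a factor $1-\epsilon$, in $O(\epsilon^{-2}K\ln K)$ rounds.

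- We refute Theorem 6 and Corollary 7 of [1] with Bayes classifiers that satisfy their hypotheses. For Bayes classifiers, full rankings still cannot give a factor below $\zeta(2)=1.644\ldots$ for all $K$.

**Table I.** Best approximation factor over arbitrary model classes.

| Feedback in each round | Best factor |
|---|---|
| Numerical errors (known [3]) | $1$ |
| Ranking of all classes | $\ln K\pm2$ |
| The $M$ worst classes, in order | $(1+o(1))\left(\frac K{M+1}+\ln M\right)$ |
| The $M$ worst classes, as a set | $\max\left\{M,\frac K{M+1}\right\}\pm1$ |

Section II defines the problem and reviews earlier work. Section III gives the results for arbitrary model classes, Section IV treats Bayes classifiers, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Definition and Related Work

Let $1\le M<K$, and let $\Delta$ be the set of priors on $[K]=\{1,\dots,K\}$. For a vector $w$ and a set $H$, write $w(H)=\sum_{y\in H}w_y$, and let $\mathbf 1_H$ be the indicator vector of $H$.

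We identify a model $\theta$ with its error vector $u=(P^{(e)}_{1,\theta},\dots,P^{(e)}_{K,\theta})$, and a model class with a nonempty compact set $\mathcal U\subseteq[0,1]^K$. Every such set occurs: let class $y$ be uniform on $(y-1,y]$, and let the model $u$ mislabel a fraction $u_y$ of that interval. As in [1], put

$$
R(\pi)=\min_{u\in\mathcal U}\langle\pi,u\rangle,\qquad R^\dagger=\max_{\pi\in\Delta}R(\pi)=R(\pi^*).
$$

The function $R$ is concave. By the minimax theorem, $R^\dagger$ is also the smallest worst-class error of a mixture of models.

An *instance* consists of $\mathcal U$ and a trainer that returns a minimizer $u(\pi)$ for each $\pi$. The *ranking* of $u$ lists the classes by decreasing error, with ties broken by index. When an algorithm queries $\pi$, it receives one of the following answers about $u(\pi)$, and nothing else.

- *Set feedback:* the set $S$ of the first $M$ classes in the ranking.
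- *List feedback:* the first $M$ classes, in order.
- *Ranking feedback:* the whole ranking. This is list feedback with $M=K-1$.

All answers are exact, so sampling error plays no part in our lower bounds. Linear ascent with step size $\alpha\in(0,1)$ uses set feedback:

$$
\pi^{t+1}=(1-\alpha)\pi^t+\frac{\alpha}{M}\mathbf 1_{S_t}.\tag{1}
$$

An algorithm may be adaptive and randomized. It makes a finite number of queries, fixed independently of the instance, and returns a prior $\hat\pi$. We call a pair $(b,a)$ *achievable* if, for every $\epsilon>0$, some algorithm satisfies

$$
R^\dagger\le b\,\mathbb E R(\hat\pi)+a+\epsilon\tag{2}
$$

on every instance. Since $R\le1$, the achievable pairs form a closed set. The *best factor* is the least $b$ for which $(b,0)$ is achievable. We denote it by $D_{\mathsf{set}}(K,M)$, $D_{\mathsf{list}}(K,M)$ or $D_{\mathsf{rank}}(K)$. Clearly $D_{\mathsf{rank}}\le D_{\mathsf{list}}\le D_{\mathsf{set}}$.

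A *head* of $u$ is an initial segment of its ranking, possibly empty. We have $u=\int_0^1\mathbf 1_{\{y:u_y>t\}}\,dt$, and each set in this integral is a head. Hence, for all vectors $v$ and $w$,

$$
v(H)\le w(H)+a\ \text{ for all heads }H\quad\Longrightarrow\quad\langle v,u\rangle\le\langle w,u\rangle+a.\tag{3}
$$

### A. Related Work for Outer Maximization

With numerical errors, the average EGA iterate has gap $O(\sqrt{\ln K/T})$ after $T$ rounds [3]. Thus $(1,0)$ is achievable without any smoothness.

Linear ascent is a Frank–Wolfe method on $\{\pi\in\Delta:\pi_y\le1/M\}$. The standard guarantees for such methods depend on a curvature constant [4], and Nesterov [5] showed that they can fail on nonsmooth functions. His example concerns one method, whereas our bounds cover every algorithm with the same information.

Convex optimization has also been studied with comparisons or signs of directional derivatives [6], and with single bits of the gradient [7]. Those oracles permit arbitrary accuracy, and the question there is the number of queries. In our problem the feedback limits the accuracy itself.

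### B. Related Work for Decisions from Rankings

In voting theory, the loss caused by seeing rankings in place of utilities is called distortion [8]. For average unit-sum utility over $K$ alternatives, the best distortion is $\Theta(\sqrt K)$ [9], [10]. Truncated ballots are treated in [11] and additive loss in [12]. Gemp et al. [13] use distortion bounds to analyze equilibria of ordinal games.

The closest result is due to Ebadian, Kahng, Peters and Shah [10], who show that rankings approximate proportional fairness within $\Theta(\log K)$. Their result suggests the order of $D_{\mathsf{rank}}$, and our score (8) is a shifted and truncated form of the quantity they use. Ranks measured under a lottery and passed through a chosen function also appear in [14].

If models are viewed as voters, our objective is the utility of the worst-off voter. In addition, our algorithm can ask for that voter's ranking under every lottery, which can reveal numerical information. The voting lower bounds therefore do not apply directly, and we need different instances. The weighting that produces $1/e$ in our lower bound is the one behind the minimax regret of pricing without priors [15]. To our knowledge, the best factors defined above have not been determined before.

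## III. Our Results

### A. Feedback on the Set of Worst Classes

Write $A=K/(M+1)$ and $n^\star=\max\{M,\lfloor A\rfloor\}$. Note that $n^\star\ge\lfloor\sqrt K\rfloor$ for every $M$. The first theorem is proved in Appendix B.

**Theorem 1.** *With set feedback, every achievable pair satisfies $b\ge(1-a)n^\star$, even if (2) is required only when $R$ is infinitely differentiable. If $M^2\ge K$, then $D_{\mathsf{set}}(K,M)=M$. If $M^2<K$, then*

$$
n^\star\le D_{\mathsf{set}}(K,M)\le\frac{K}{M+1-M^2/K}<A+1 .
$$

Taking $b=1$ shows that no algorithm can guarantee an additive gap below $1-1/\lfloor\sqrt K\rfloor$.

The best choice of $M$ is about $\sqrt K$. Two of the three settings in the experiments of [1] have this form. For $(K,M)=(100,10)$ the best factor is exactly $10$, and for $(10,3)$ it lies between $3$ and $3.23$. For the third setting, $(10,1)$, it lies between $5$ and $5.27$.

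**Block Instances:** Most of our lower bounds use one construction. Take disjoint blocks $G_i\subseteq[K]$, integers $1\le m_i\le|G_i|$, and *levels* $h_i\in[0,1]$. A model must give up on $m_i$ classes in block $i$. That is, it chooses sets $E_i\subseteq G_i$ with $|E_i|=m_i$, and its error vector is $\sum_ih_i\mathbf 1_{E_i}$.

The trainer puts into $E_i$ the $m_i$ classes of $G_i$ with the smallest prior, with ties broken by index. This choice does not depend on the levels. With $\rho_i=m_i/|G_i|$, we have

$$
R(\pi)\le\sum_i\rho_ih_i\,\pi(G_i),\qquad R^\dagger=\max_i\rho_ih_i,\tag{4}
$$

and the inequality is an equality when $\pi$ is uniform within each block. The position of a block in the ranking is governed by $h_i$, but its value to the adversary is $\rho_ih_i$.

**Comparison with Linear Ascent:** Linear ascent does satisfy a multiplicative guarantee. For a run of $T$ rounds, let $\bar\pi$ and $\bar u$ be the averages of $\pi^t$ and $u^t=u(\pi^t)$. Thus $\bar u$ is the error vector of the uniform mixture of the trained models.

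**Theorem 2.** *Run (1) on any instance from a prior with positive entries. Put $\Lambda=\ln(1/\min_y\pi^1_y)$, $\alpha'=\alpha/(1-\alpha)$, and $b=(M+K/M)\left(1+\frac{\Lambda}{\alpha T}\right)$. Then*

$$
R^\dagger\le b\,(R(\bar\pi)+\alpha'),\qquad\max_y\bar u_y\le b\,(R^\dagger+\alpha').
$$

*Proof.* Fix $v\in\Delta$ and let $X_t=\sum_{y\in S_t}(v_y+M^{-2})/\pi^{t+1}_y$. Every head $H$ of $u^t$ satisfies $v(H)\le X_t\pi^{t+1}(H)$. If $H\subseteq S_t$, this holds because $v_y\le X_t\pi_y^{t+1}$ on $S_t$. If $H\supseteq S_t$, it holds because $X_t\pi^{t+1}(S_t)\ge1$ by the Cauchy–Schwarz inequality. By (3) and (1),

$$
\langle v,u^t\rangle\le X_t\langle\pi^{t+1},u^t\rangle\le(1-\alpha)X_t\,(R(\pi^t)+\alpha').\tag{5}
$$

For each class $y$,

$$
\frac{\alpha\,\mathbf 1[y\in S_t]}{M\pi_y^{t+1}}=1-\frac{(1-\alpha)\pi_y^t}{\pi_y^{t+1}}\le\ln\frac{\pi_y^{t+1}}{(1-\alpha)\pi_y^t}.
$$

The sum of the right side over $t$ is at most $\Lambda+T\alpha'$. Since $\sum_y(v_y+M^{-2})=1+K/M^2$, the average of $(1-\alpha)X_t$ is at most $b$.

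For the first claim, take $v=\pi^*$, so that the left side of (5) is at least $R^\dagger$. Divide by $(1-\alpha)X_t$ and average, using the convexity of $1/x$ and the concavity of $R$. For the second, take $v=\mathbf 1_{\{y\}}$, bound $R(\pi^t)$ by $R^\dagger$, and average. ∎

Since $K\le(M+1)\lfloor A\rfloor+M$, we have $M+K/M\le(2+2/M)n^\star$. So, as $\alpha\to0$ and $\alpha T\to\infty$, averaged linear ascent is within a factor $2+2/M$ of the best algorithm with its feedback.

The bound on the worst-class error is also tight up to a constant. In the next statement, a random output prior can represent any mixture of trained models. The proof is in Appendix C.

**Proposition 3.** *Suppose $n^\star\ge2$. For every algorithm with set feedback and every $\eta\in(0,1)$, some instance has $R^\dagger\le2/n^\star+\eta$ and $\max_y\mathbb E\,u_y(\hat\pi)\ge1/2-\eta$.*

### B. Feedback on the Order of the Classes

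Revealing the order of the worst classes replaces the term $M$ by $\ln M$. The next two theorems are proved in Appendix D. Their lower bounds also hold if (2) is required only when $R$ is infinitely differentiable.

**Theorem 4.** *For all $1\le M<K$,*

$$
\ln K-2\le D_{\mathsf{rank}}(K)\le\ln K+2,\tag{6}
$$

$$
A+\ln\frac{M+1}{A}-6\le D_{\mathsf{list}}(K,M)\le A+\ln(M+1)+1.\tag{7}
$$

The two sides of (7) differ by $\ln A+7$, and $A+\ln(M+1)\ge\max\{A,\ln K\}$. Their ratio therefore tends to $1$ as $K\to\infty$, uniformly in $M$.

If an additive term is allowed, the dependence on $K$ disappears.

**Theorem 5.** *Let $b>0$. With ranking feedback, $(b,e^{-b})$ is achievable for every $K$. If $a<e^{-b}$, then $(b,a)$ is not achievable once $K$ is sufficiently large. In particular, the best additive gap tends to $1/e$ as $K\to\infty$.*

**Analysis:** Both upper bounds replace the unknown error of a class by a score. Let $H_y$ be the head that ends at class $y$. For a nonnegative vector $w$, define

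$$
\phi_y=\begin{cases}\dfrac1{a+w(H_y)}&\text{if }a+w(H_y)<1,\\[4pt]0&\text{otherwise.}\end{cases}\tag{8}
$$

We use this score in two cases, with $w_y\ge f$ for all $y$:

- Case (i): $a=0$, $f=1/(M+1)$, and $L=1+\ln(M+1)$.
- Case (ii): $0<a<1$, $f=0$, and $L=\ln(1/a)$.

In both cases $\phi_y\le1/(a+f)$. In case (i), a head with more than $M$ classes has weight at least $1$, so list feedback determines $\phi$.

**Property 6.** *In both cases, $\langle\phi,w\rangle\le L$. Moreover, every $v\in\Delta$ and every head $H$ satisfy*

$$
v(H)\le\max\{1,\langle\phi,v\rangle\}\,(a+w(H)).
$$

*Proof.* A nonzero term $\phi_yw_y$ is at most the integral of $1/x$ from $a+w(H_y)-w_y$ to $a+w(H_y)$. These intervals have disjoint interiors and lie in $[a,1]$, which proves the first claim in case (ii). In case (i), the first class contributes at most $1$, and the other intervals lie in $[f,1]$.

The second claim is trivial if $H$ is empty or $a+w(H)\ge1$. Otherwise $\phi_y\ge1/(a+w(H))$ for all $y\in H$, so $\langle\phi,v\rangle\ge v(H)/(a+w(H))$. ∎

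To obtain the constants in Theorems 1, 4 and 5, we return a fixed point $\hat\pi$ of an interpolated update. Every model trained near $\hat\pi$ has risk about $R(\hat\pi)$ under $\hat\pi$, and risk at least $R^\dagger$ under $\pi^*$. It is therefore enough that the hypothesis of (3) holds for *one* of these models. The algorithm need not know which one.

### C. Rank-Based Algorithm Description

The fixed points are found by querying a fine net of priors, whose size is exponential in $K$. Running EGA on the scores is much cheaper and increases the upper bound in (7) by $A$. For full rankings, $A=1$.

> **Algorithm 1** Rank-based ascent
>
> **Input:** $K$, $M$, and $\epsilon\in(0,1)$.
>
> Set $L=1+\ln(M+1)$, $b=2A+L$, $\gamma=\frac{\epsilon}{2(M+1)}$, and $T=\lceil2(M+1)\epsilon^{-2}\ln K\rceil$. Let $p^1$ be uniform.
>
> **for** $t=1$ **to** $T$:
> 1. Set $w^t=\frac1{M+1}\mathbf 1+\frac L2p^t$ and query $\pi^t=2w^t/b$.
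> 2. Compute $\phi^t$ from the returned list by (8), with $w=w^t$ and $a=0$.
> 3. Choose $p^{t+1}\in\Delta$ with $p_y^{t+1}\propto p_y^t\exp(\gamma\phi_y^t)$.
>
> **Output:** $\bar\pi$ and the uniform mixture of the trained models.

**Theorem 7.** *On every instance, Algorithm 1 satisfies*

$$
(1-\epsilon)R^\dagger\le b\,R(\bar\pi),\qquad\max_y\bar u_y\le(3/2+\epsilon)\,b\,R^\dagger .
$$

*With ranking feedback, $b=\ln K+3$.*

*Proof.* Property 6 gives $\frac L2\langle\phi^t,p^t\rangle\le L$, so $\langle\phi^t,p^t\rangle\le2$. Also $0\le\gamma\phi_y^t\le\epsilon/2$. Using $e^x\le1+x+x^2$ on $[0,1]$, we get

$$
\sum_yp_y^te^{\gamma\phi_y^t}\le1+(2+\epsilon)\gamma .
$$

Multiplying over $t$ gives $\gamma\sum_t\phi_y^t\le\ln K+(2+\epsilon)\gamma T$ for every $y$. Hence each class has average score at most $2+2\epsilon$.

By Property 6 and (3), every $v\in\Delta$ satisfies

$$
\langle v,u^t\rangle\le\max\{1,\langle\phi^t,v\rangle\}\,\frac b2R(\pi^t).
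$$

For $v=\pi^*$, the inequality $1/\max\{1,Y\}\ge1-Y/4$, valid for $Y\ge0$, gives $\frac b2R(\pi^t)\ge R^\dagger(1-\langle\phi^t,\pi^*\rangle/4)$. Averaging and concavity prove the first claim. For $v=\mathbf 1_{\{y\}}$ we get $u_y^t\le(1+\phi_y^t)\frac b2R^\dagger$, and averaging proves the second. ∎

**Comparison with Fixed Rank Weights:** One might instead keep (1) and replace $\mathbf 1_S/M$ by fixed weights $\sigma_1\ge\dots\ge\sigma_K\ge0$, summing to $1$ and assigned by rank. This does not improve on the order $\sqrt K$.

Take a block of $K-1$ classes with $m=\lfloor\sqrt{K-1}\rfloor$ and level $1$, together with a singleton block of level just below $1$. The singleton always has rank $m+1$, so its prior tends to $\sigma_{m+1}\le1/(m+1)$. By (4), $\limsup_tR(\pi^t)\le2/\sqrt{K-1}$, while $R^\dagger$ is close to $1$.

## IV. Results for Bayes Classifiers

Under the ideal conditions of [1, Theorem 2], the minimization step returns the Bayes classifier for the target prior. We call an instance a *Bayes instance* if $\mathcal U$ consists of the error vectors of all randomized classifiers for some class-conditional distributions.

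Theorem 6 of [1] states that, if $R$ is differentiable and $M=1$, linear ascent from any initial prior eventually has gap at most $2\sqrt2K\sqrt K\,\alpha$. Corollary 7 of [1] states the bound $2\sqrt2\binom KM\sqrt K\,\alpha$ when the entries of $\pi^1$ and $\pi^*$ are at most $1/M$. The next theorem, proved in Appendix E, contradicts both statements for small $\alpha$.

**Theorem 8.** *Let $K\ge3M+2$, $\alpha\in(0,1)$, and $\eta>0$. There are a Bayes instance and a prior $\pi^+$ with the following properties. The risk $R$ is continuously differentiable on $\Delta$. The entries of $\pi^+$ and of every adversarial prior are below $1/M$. Linear ascent started sufficiently near $\pi^+$ satisfies*

$$
R^\dagger-R(\pi^t)\ge\frac12-\frac1{K-2M}-\eta\qquad\text{for all }t.
$$

The instance depends on $\alpha$, so there is no conflict with bounds that involve curvature [4]. The proof in [1] relies on its Property 9, which asserts that a step increasing the distance to $\pi^*$ is a descent direction. Concavity does not imply this.

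Part of the loss in Section III also remains for Bayes instances, although the factor for rankings becomes bounded. The following theorem, proved in Appendix F, does not assume differentiability.

**Theorem 9.** *Suppose that (2) is required only on Bayes instances.*

1. *With set feedback and $K\ge2M$, the best factor is at least $M$. It equals $M$ if $\sqrt K\le M\le K/2$.*
2. *With ranking feedback and $K\ge n(n+3)/2$, the best factor is at least $\sum_{j=1}^nj^{-2}$. For every $K$ it is at most $2$, and this upper bound uses only the single worst class.*

## V. Conclusion

Over arbitrary model classes and without a curvature bound, a prior update that sees only the set of worst classes must lose a factor of about $\sqrt K$. Averaged linear ascent with $M\approx\sqrt K$ has this order of loss, both for the prior and for the worst-class error of its mixture of models. A full ranking reduces the factor for the prior to about $\ln K$ and the additive gap to $1/e$, and no further.

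These are worst-case statements, and they do not contradict the experiments in [1]. We do not know whether the gap $1/e$ can be approached in polynomially many rounds. For Bayes instances with rankings, the limiting factor lies between $\zeta(2)$ and $2$, and its value remains open.

## Appendix A: Two Properties Used in the Proofs

Fix the blocks, the numbers $m_i$, and a kind of feedback. Call a set $\mathcal L$ of level vectors *indistinguishable* if, for every choice of the sets $E_i$, all vectors in $\mathcal L$ give the same answer.

**Property 10.** *Let $h^1,\dots,h^J$ lie in the closure of an indistinguishable set, and let $z_1,\dots,z_J\ge0$. Every achievable pair satisfies*

$$
\sum_jz_j\Big(\max_i\rho_ih_i^j-a\Big)\le b\,\max_i\ \rho_i\sum_jz_jh_i^j.\tag{9}
$$

*This remains true if (2) is required only when $R$ is infinitely differentiable.*

*Proof.* By continuity, we may assume that every $h^j$ lies in $\mathcal L$. Let $R_j$ be the risk for the levels $h^j$. The $J$ instances give the same answer at every prior, so $\hat\pi$ has the same distribution in all of them. Multiply (2) by $z_j$, sum over $j$, apply (4), and let $\epsilon\to0$. This proves (9).

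For the smooth version, extend $R_j$ and its trainer $u_j$ to $\mathbb R^K$ by the same rules. Take $0<\delta'\le\delta$ and $\xi\in[0,\delta]^K$. Let $\xi'$ be random with an infinitely differentiable density supported in $[0,\delta']^K$. With $U=u_j(\pi+\xi+\xi')$, define

$$
\tilde R_j(\pi)=\frac{\mathbb E R_j(\pi+\xi+\xi')}{1+2K\delta},\qquad
\tilde u_j(\pi)=\frac{\mathbb E[U+\langle\xi+\xi',U\rangle\mathbf 1]}{1+2K\delta}.
$$

Both are smooth in $\pi$, and $\tilde u_j(\pi)\in[0,1]^K$. For $\pi'\in\Delta$,

$$
\langle\pi',\tilde u_j(\pi)\rangle=\frac{\mathbb E\langle\pi'+\xi+\xi',U\rangle}{1+2K\delta}\ge\tilde R_j(\pi'),
$$

with equality at $\pi'=\pi$. Thus $\tilde u_j(\Delta)$ is a model class with trainer $\tilde u_j$ and risk $\tilde R_j$. Moreover, $|\tilde R_j-R_j|\le2K\delta$ on $\Delta$.

Call a query $q$ *separated* if the entries of $q+\xi$ differ pairwise by more than $\delta'$. At such a query, the sets $E_i$ do not depend on $\xi'$. Hence $\tilde u_j(q)$ has the same ranking as $u_j(q+\xi)$, and the answer does not depend on $j$.

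Fix an algorithm. For each value of its random seed it has finitely many possible queries, because the number of rounds and the set of answers are finite. If $\xi$ is uniform on $[0,\delta]^K$, the probability that all these queries are separated tends to $1$ as $\delta'\to0$. By dominated convergence, the same holds after averaging over the seed.

We can therefore fix $\delta'$ and $\xi$ so that the outputs on all $J$ smooth instances coincide with probability at least $1-\delta$ over the seed. The first argument now gives (9) with an error that vanishes as $\delta,\epsilon\to0$. ∎

**Property 11.** *Let $\mathcal P\subseteq\Delta$ be nonempty, compact and convex. Let $Q\subset\mathcal P$ be a finite set whose open $\ell_1$-balls of radius $\epsilon$ cover $\mathcal P$. For each $q\in Q$, let $g_q:\mathcal P\to\mathbb R^K$ be continuous. Then there are $\hat\pi\in\mathcal P$ and a distribution $\lambda$ on $\{q\in Q:\|q-\hat\pi\|_1<\epsilon\}$ such that*

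$$
\mathbb E_{q\sim\lambda}\langle g_q(\hat\pi),\pi-\hat\pi\rangle\le0\qquad\text{for all }\pi\in\mathcal P.\tag{10}
$$

*For every $q$ in the support of $\lambda$, both $R(q)$ and $\langle\hat\pi,u(q)\rangle$ are at most $R(\hat\pi)+\epsilon$.*

*Proof.* Let $\lambda_q(\pi)$ be proportional to $\max\{0,\epsilon-\|q-\pi\|_1\}$, with sum $1$. Map $\pi$ to the Euclidean projection of $\pi+\sum_q\lambda_q(\pi)g_q(\pi)$ onto $\mathcal P$. This map is continuous, so it has a fixed point $\hat\pi$ by Brouwer's theorem. The optimality condition for the projection is (10), with $\lambda=\lambda(\hat\pi)$.

Each function $\langle\cdot,u\rangle$ is $\frac12$-Lipschitz on $\Delta$ in the $\ell_1$ norm, and hence so is $R$. This gives the last claim. ∎

In each application, $g_q$ is determined by $q$ and the answer at $q$. The algorithm queries all of $Q$ and returns $\hat\pi$.

If $g_q(\pi)=v_q-\pi$ with $v_q\in\mathcal P$, then taking $\pi=\mathbb E_\lambda v_q$ in (10) shows that $\hat\pi=\mathbb E_\lambda v_q$.

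## Appendix B: Proof of Theorem 1

**Lower bound.** First take $M$ singleton blocks. Whenever all levels are positive, $S$ is the union of these blocks. The positive level vectors are therefore indistinguishable under set feedback. Applying (9) to the $M$ unit vectors, each with weight $1$, gives $M(1-a)\le b$.

Next let $n=\lfloor A\rfloor$. Take a block $G_0$ of size $Mn$ with $m_0=M$, and $n$ singleton blocks. If $h_0$ exceeds all other levels, the first $M$ classes are those of $E_0$, in index order. These level vectors are indistinguishable even under list feedback.

Let $h^j$ equal $1$ on $G_0$ and on the $j$th singleton, and $0$ elsewhere. Since $\rho_0=1/n$, inequality (9) with unit weights gives $n(1-a)\le b$. In particular,

$$
D_{\mathsf{list}}(K,M)\ge\lfloor A\rfloor.\tag{11}
$$

**Upper bound.** If $M^2\ge K$, set $b=M$ and $c=0$. Otherwise set $b=K/(M+1-M^2/K)$ and $c=1-bM/K$. In both cases $0\le c<1$ and

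$$
Kc+(1-c)M=b,\qquad(1-c)K\le Mb.\tag{12}
$$

Apply Property 11 on $\Delta$ with $v_q=(c\mathbf 1+(1-c)\mathbf 1_{S(q)})/b$, which is a prior by (12). Draw $q\sim\lambda$, and write $S=S(q)$, $p_y=\Pr[y\in S]$, and $w=b\hat\pi$. Then

$$
w_y=c+(1-c)p_y .
$$

We claim that, for some $q$ in the support, every head of $u(q)$ satisfies $\pi^*(H)\le w(H)$. By (3), the claim gives $R^\dagger\le b\langle\hat\pi,u(q)\rangle\le bR(\hat\pi)+b\epsilon$, as required.

Suppose instead that every $q$ in the support has a head $H$ with $\pi^*(H)>w(H)$. Then $B=\{y:\pi^*_y>w_y\}$ is nonempty, and $\beta=w(B)<1$. The union bound gives

$$
\Pr[S\cap B\ne\emptyset]\le\sum_{y\in B}p_y\le\frac{\beta-c}{1-c}.\tag{13}
$$

Now consider a $q$ with $S\cap B=\emptyset$. Its violating head $H$ meets $B$, so $H\supseteq S$. The vector $\pi^*-w$ is positive exactly on $B$, and therefore

$$
0<(\pi^*-w)(H)\le(\pi^*-w)(S\cup B)\le1-w(S)-\beta .
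$$

The entries of $w$ on $S$ are positive. By the Cauchy–Schwarz inequality, $\sum_{y\in S}1/w_y>M^2/(1-\beta)$. On the other hand,

$$
\mathbb E\sum_{y\in S}\frac1{w_y}=\sum_{y:p_y>0}\frac{p_y}{c+(1-c)p_y}\le\frac{KM}{b}.
$$

For $c>0$, this follows from Jensen's inequality, $\sum_yp_y=M$, and (12). For $c=0$, the sum is at most $K$ and $b=M$. Markov's inequality and (12) now give

$$
\Pr[S\cap B=\emptyset]<\frac{(1-\beta)K}{Mb}\le\frac{1-\beta}{1-c}.\tag{14}
$$

Adding (13) and (14) yields $1<1$, which proves the claim. Finally, if $M^2<K$, then

$$
b-A=\frac{M^2}{(M+1)(M+1-M^2/K)}<1 .\qquad∎
$$

## Appendix C: Proof of Proposition 3

Let $n=n^\star$, and let $N$ be a set of $n$ classes. In instance $j\in N$, a model chooses between $v=\mathbf 1_{\{j\}}$ and $v=\frac2n\mathbf 1_N$. Its error vector is defined as follows.

- If $n=M$, it is $\eta\mathbf 1_N+(1-\eta)v$. The answer is always $N$.
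- Otherwise $n=\lfloor A\rfloor$. Take a further block $G_0$ of $Mn$ classes. The model also chooses $E_0\subseteq G_0$ of size $M$, and its error vector is $\mathbf 1_{E_0}+(1-\eta)v$. The answer is always $E_0$.

In both cases the answers do not depend on $j$, and the second choice of $v$ shows that $R^\dagger\le2/n+\eta$.

Let the trainer make the second choice exactly when $\pi_j>\frac2n\pi(N)$. At any prior, this happens for fewer than $n/2$ values of $j$. The distribution of $\hat\pi$ does not depend on $j$, so some $j$ receives the first choice with probability at least $1/2$. In that instance, $\mathbb E\,u_j(\hat\pi)\ge(1-\eta)/2$. ∎

## Appendix D: Proof of Theorems 4 and 5

**Upper bounds.** Consider either case of the score, and fix $b>Kf+L$. Apply Property 11 on $\mathcal P=\{\pi\in\Delta:b\pi_y\ge f\text{ for all }y\}$. Let $g_q$ be the constant vector $\phi^q$ given by (8) for $w=bq$ and the answer at $q$.

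The prior $\tilde\pi=(f\mathbf 1+(b-Kf)\pi^*)/b$ lies in $\mathcal P$. Suppose that $\langle\phi^q,\pi^*\rangle>1$ throughout the support of $\lambda$. By Property 6, every such $q$ then satisfies

$$
b\langle\phi^q,\tilde\pi-\hat\pi\rangle\ge(b-Kf)-L-\frac{b\epsilon}{a+f}.
$$

The right side is positive for small $\epsilon$, which contradicts (10).

Hence some $q$ in the support has $\langle\phi^q,\pi^*\rangle\le1$. By Property 6, all heads of $u(q)$ satisfy $\pi^*(H)\le a+bq(H)$. Then (3) gives

$$
R^\dagger\le\langle\pi^*,u(q)\rangle\le a+bR(q)\le a+bR(\hat\pi)+b\epsilon .
$$

Letting $b$ decrease shows that $(Kf+L,a)$ is achievable. Case (i) gives the upper bound in (7), and the one in (6) when $M=K-1$. Case (ii) gives the upper bound in Theorem 5.

**Chains of blocks.** Take $n$ blocks with $\rho_1\le\dots\le\rho_n$, and put $\rho_{n+1}=\infty$. If $h_1>\dots>h_n>0$, the ranking lists $E_1,\dots,E_n$ and then the remaining classes. These level vectors are therefore indistinguishable under ranking feedback.

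Let $h^j$ equal $1$ on the first $j$ blocks and $0$ on the others, and let $z_j=1/\rho_j-1/\rho_{j+1}$. Since $\rho_i\sum_{j\ge i}z_j=1$ for every $i$, inequality (9) becomes

$$
b+\frac a{\rho_1}\ge\sum_{j=1}^n\Big(1-\frac{\rho_j}{\rho_{j+1}}\Big).\tag{15}
$$

**Lower bound in Theorem 5.** Choose rational numbers $\rho_1<\dots<\rho_n=1$ with $\rho_1\to e^{-b}$ and mesh tending to $0$. The left side of (15) tends to $b+ae^b$. The right side tends to $1+\int_{e^{-b}}^1d\rho/\rho=1+b$. If $a<e^{-b}$, some fixed chain therefore violates (15). Its blocks fit into $[K]$ for all sufficiently large $K$.

**Lower bound in (6).** For an integer $N\ge2$, let $s_i=\lfloor N/(i(i+1))\rfloor$, and let $n$ be the last index with $s_n\ge1$. Then $\sum_is_i\le N$ and $n(n+1)\le N<(n+1)(n+2)$. Summation by parts gives

$$
\sum_{i=1}^n\frac{s_i-s_{i+1}}{s_i}\ge\frac1N\sum_{i=1}^ni(i+1)(s_i-s_{i+1})=\frac2N\sum_{i=1}^nis_i\ge2\sum_{j=2}^{n+1}\frac1j-1 .
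$$

Using $\frac1j+\frac1{j+1}\ge2\ln\frac{j+1}j$ and $\frac1{n+1}\ge\ln\frac{n+2}{n+1}$, we get

$$
2\sum_{j=2}^{n+1}\frac1j\ge\frac12+\ln\frac{(n+1)(n+2)}4\ge\ln N-1 .
$$

Thus

$$
\sum_{i=1}^n\Big(1-\frac{s_{i+1}}{s_i}\Big)\ge\ln N-2.\tag{16}
$$

Take $N=K$ and blocks of sizes $s_i$ with $m_i=1$. Then (15) with $a=0$ gives $b\ge\ln K-2$.

**Lower bound in (7).** Let $N=\lfloor(M+1)/A\rfloor$. If $N\le1$, the bound follows from (11). If $A<2$, it follows from (6). Otherwise put $k=\lfloor K/(N+M+1)\rfloor$. Since $K/(N+M+1)\ge A^2/(A+1)>A-1$, we have $k\ge1$ and $k>A-2$.

Define $s_i$ and $n$ from $N$ as above, and take the following blocks:

- blocks $1,\dots,n$ of sizes $ks_i$, with $m_i=1$;
- block $n+1$ of size $kM$, with $m_{n+1}=M$;
- $k$ singleton blocks.

They use at most $k(N+M+1)\le K$ classes. If $h_1>\dots>h_{n+1}$ and all singleton levels are below $h_{n+1}$, the first $n+M$ places of the ranking do not depend on the levels. These vectors are indistinguishable under list feedback.

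For $j\le n$, use the vector equal to $1$ on the first $j$ blocks and $0$ elsewhere. Give it weight $k(s_j-s_{j+1})$ if $j<n$, and weight $k(s_n-1)$ if $j=n$. For each singleton, use with weight $1$ the vector equal to $1$ on that singleton and on blocks $1,\dots,n+1$, and $0$ elsewhere.

For every block, the expression maximized on the right of (9) equals $1$. With $a=0$, inequalities (9) and (16) give

$$
b\ge\sum_{j=1}^n\Big(1-\frac{s_{j+1}}{s_j}\Big)-\frac1{s_n}+k\ge\ln N+A-5 .
$$

Since $N\ge(M+1)/(2A)$, this proves (7). ∎

## Appendix E: Proof of Theorem 8

We may assume $\eta<1/6$. Let $s=K-2M\ge M+2$ and $h=1-\eta/2$. Take the pairs $G_i=\{2i-1,2i\}$ for $i\le M$, each with level $h_i=1$. Let $G=G_{M+1}$ consist of the other $s$ classes, with level $h_{M+1}=h$.

The sample space consists of $M+1$ copies of $[0,1]^K$ and one private point for each class. For a small $\delta>0$, class $y$ has density

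$$
p_y(i,z)=(1-\delta)h_i\,\mathbf 1[y\in G_i]+\frac{2\delta z_y}{M+1}
$$

on copy $i$. Its remaining mass lies on its private point. The trainer labels the private points correctly and maximizes $\pi_yp_y(i,z)$ on the cubes. Hence

$$
R(\pi)=\sum_i\int\Big(\sum_y\pi_yp_y(i,z)-\max_y\pi_yp_y(i,z)\Big)dz .
$$

For every $\pi\in\Delta$, the maximizing class is unique for almost every $z$. By dominated convergence, $R$ is continuously differentiable, with gradient $u(\pi)$.

As $\delta\to0$, the risk converges uniformly to

$$
R_0(\pi)=\sum_{i=1}^M\min\{\pi_{2i-1},\pi_{2i}\}+h\Big(\pi(G)-\max_{y\in G}\pi_y\Big).
$$

Since $h(1-1/s)>1/2$, the only maximizer of $R_0$ is uniform on $G$. Its entries are at most $1/s<1/M$. For small $\delta$, every maximizer of $R$ therefore has entries below $1/M$.

Let $\pi^+$ give the two classes of each pair the weights $\frac1{M(2-\alpha)}$ and $\frac{1-\alpha}{M(2-\alpha)}$. Let $\pi^-$ interchange these weights. For small $\delta$, at either prior the heavier class of a pair wins the whole cube of that pair.

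Each lighter class then has error at least $1-\delta$, each heavier class has error at most $\delta$, and each class of $G$ has error at most $h+\delta$. Thus the $M$ lighter classes are strictly the worst. Because $(1-\alpha)^2+\alpha(2-\alpha)=1$, update (1) maps $\pi^+$ to $\pi^-$ and back.

We have $R_0(\pi^\pm)<1/2$ and $\max R_0\ge1-1/s-\eta/2$. So for small $\delta$ the claimed inequality holds strictly at $\pi^\pm$. By continuity, the inequality and the set $S$ are unchanged on two balls of equal radius around $\pi^\pm$. Update (1) maps each ball into the other, since it contracts distances there by $1-\alpha$. ∎

## Appendix F: Proof of Theorem 9

Consider a block instance with $m_i=|G_i|-1$ for all $i$. Let each class in $G_i$ put mass $h_i$ on a point shared by the block, and the rest on a private point. Classes outside the blocks have only a private point.

The Bayes classifier assigns each shared point to a class of largest prior in its block. This Bayes instance therefore has the same risk and trainer as the block instance, and the first paragraph of the proof of Property 10 applies.

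For part 1, take $M$ pairs. With positive levels, $S$ always consists of the losing class of each pair. Applying (9) to the unit vectors gives $M/2\le b/2$. The matching upper bound is Theorem 1.

For the lower bound in part 2, take blocks of sizes $2,3,\dots,n+1$. They use $n(n+3)/2$ classes. Here $\rho_j=j/(j+1)$, so $1-\rho_j/\rho_{j+1}=(j+1)^{-2}$ for $j<n$. The last term of (15) is $1$, and hence $b\ge\sum_{j=1}^nj^{-2}$.

For the upper bound, apply Property 11 on $\Delta$ with $v_q$ the indicator of the worst class at $q$. Then every $y$ with $\hat\pi_y>0$ is the worst class of some classifier $F_y$ whose risk under $\hat\pi$ is at most $R(\hat\pi)+\epsilon$. The error of $F_y$ on class $y$ is at least $R^\dagger$.

Write $F_y(j|x)$ for its prediction probabilities, and let $c_j=\hat\pi_jp(x|j)$, with densities taken under a common dominating measure. Let $y^*=y^*(x)$ be a class in the support of $\hat\pi$ that maximizes $c_j$. Put

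$$
\ell(x)=\sum_{j\ne y^*}c_j,\qquad d_y(x)=\sum_jF_y(j|x)(c_{y^*}-c_j)\ge0 .
$$

Then $\int\ell=R(\hat\pi)$ and $\int d_y\le\epsilon$. With sums over $y$ restricted to the support of $\hat\pi$,

$$
\sum_yc_y\big(1-F_y(y|x)\big)\le\ell(x)+c_{y^*}\sum_{j\ne y^*}F_{y^*}(j|x)\le2\ell(x)+\sum_yd_y(x).
$$

The integral of the left side is at least $R^\dagger$. Therefore $R^\dagger\le2R(\hat\pi)+K\epsilon$. ∎
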